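\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\P{\mathbb{P}}
\def\S{\mathcal{S}}
\def\A{\mathcal{A}}
\def\Ent{\operatorname{Ent}}
\def\dist{\operatorname{dist}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\one{\mathbf{1}}
\allowdisplaybreaks[3]

\begin{document}

\title{The Supremum of a Random Sign Sum of Orthonormal Bandlimited Functions and the Rate Cost of Reducing It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a linear combination of $n$ orthonormal functions of bandwidth $\pi$ with independent symmetric coefficients bounded by one. Let $T(\lambda)$ be the expected time that its modulus spends above the level $\lambda$. We show that the supremum has distribution function $e^{-T(\lambda)}$, up to a shift of the level by $O((1+\lambda)^{-1/8})$. The estimate is uniform over all systems and all $n$, and it includes exponentially small probabilities. It determines, with the same error, the least peak of a binary code of any given redundancy. For shifts of the sinc kernel and redundancy $r$, this peak is $\frac2\pi\log\big(\frac{8e^{2\gamma}}{\pi}\log\frac nr\big)+o(1)$, provided that $\log\frac nr$ tends to infinity and is $o(n)$. The proof uses the recent solution of the Koml\'os conjecture.
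\end{abstract}

{\bf AMS Classification Numbers: } 60G70, 42A61, 94A12, 11K38

\section{Introduction}

A signal that carries random data takes occasional large values, and their size depends on the waveforms. Boche, Farrell, Ledoux and Wiese~\cite{BFLW} proved that a sum of $n$ shifted sinc kernels with random signs has expected supremum of order $\log\log n$. For the Fourier system at the same power the order is $\sqrt{\log n}$. They ended by asking how, and how far, the peak can be lowered for the sinc kernel.

Two general questions lie behind their work. Which property of a system determines its peak? How much data rate must be given up to obtain a smaller one? We show that a single quantity answers both. For a random signal $f$ set
\begin{equation}
\S=\sup_t|f(t)|,\qquad T(\lambda)=\int\P(|f(t)|>\lambda)\,dt.\label{defT}
\end{equation}
The function $T$ involves only one time instant at a time. If the large values of $f$ occurred independently, one would expect $\P(\S\leq\lambda)\approx e^{-T(\lambda)}$. We prove that \emph{this formula holds for every orthonormal bandlimited system with independent, symmetric, uniformly bounded coefficients, up to a shift of $\lambda$ that tends to zero as $\lambda$ grows.} No stationarity, decay or Gaussian approximation is assumed. For binary data this means that, up to the same shift, removing all peaks above a level costs one nat of redundancy for each unit of time that the uncoded signal is expected to spend above it.

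\section{Problem Formulation and Main Result}

The time axis is $\R$, or a circle $\R/N\Z$ with $N$ a positive integer, with Lebesgue measure. The functions $\phi_1,\dots,\phi_n\in L^2$ may be complex valued and have spectrum in $[-\pi,\pi)$. We also allow a finite or countable time axis with counting measure, and then impose no spectral condition. Write $f_x=\sum_kx_k\phi_k$. We call the system \emph{admissible} if
\begin{equation}
\|f_x\|_2\leq\|x\|_2\qquad\text{for all }x\in\R^n.\label{bessel}
\end{equation}
Orthonormal systems are admissible. Examples are the shifts of the sinc kernel, the Fourier system $N^{-1/2}e^{2\pi ikt/N}$ with $-N/2\leq k<N/2$ (OFDM), and the discrete Walsh system (CDMA). Complex QAM symbols are included by listing both $\phi_k$ and $i\phi_k$.

For a random vector $a=(a_1,\dots,a_n)$, define $\S$ and $T$ by~\eqref{defT} with $f=f_a$.

\begin{theorem}\label{main}
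There is an absolute constant $C$ such that the following holds with $\omega(\lambda)=C(1+\lambda)^{-1/8}$. Let $\phi_1,\dots,\phi_n$ be admissible, and let $a_1,\dots,a_n$ be independent symmetric random variables with values in $[-1,1]$. Then for all $\lambda\geq0$,
\begin{align}
\P(\S\leq\lambda)&\leq e^{-T(\lambda+\omega(\lambda))},\label{upper}\\
\P(\S\leq\lambda+\omega(\lambda))&\geq e^{-T(\lambda)}.\label{lower}
\end{align}
\end{theorem}

Any method of peak reduction that keeps the alphabet $\pm1$ transmits words from some subset of $\{\pm1\}^n$. For $r>0$, the least peak attainable with a redundancy of $r$ nats is therefore
\[
\A(r)=\min\Big\{\max_{x\in\mathcal C}\|f_x\|_\infty:\ \mathcal C\subset\{\pm1\}^n,\ |\mathcal C|\geq2^ne^{-r}\Big\}.
\]
We compare it with the level $Q(r)=\inf\{\lambda\geq0:T(\lambda)\leq r\}$.

\begin{corollary}\label{codes}
Under the assumptions of Theorem~\ref{main}, with an absolute constant $C'$,
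\[
\E\,|\S-Q(1)|\leq C'(1+Q(1))^{-1/8}.
\]
If the $a_k$ are symmetric $\pm1$ variables, then for every $r>0$,
\[
|\A(r)-Q(r)|\leq C'(1+Q(r))^{-1/8}.
\]
\end{corollary}

For the sinc kernel $Q$ can be evaluated. Below, $\gamma$ is Euler's constant.

\begin{corollary}\label{sinc}
Let $\phi_k(t)=\frac{\sin\pi(t-k)}{\pi(t-k)}$ on $\R$, and let the $a_k$ be independent symmetric $\pm1$ variables. If $n$ and $r$ vary so that $\log\frac nr\to\infty$ and $\log\frac nr=o(n)$, then
\[
\A(r)=\frac2\pi\log\Big(\frac{8e^{2\gamma}}{\pi}\log\frac nr\Big)+o(1).
\]
Moreover, $\E\,\S=\frac2\pi\log\big(\frac{8e^{2\gamma}}{\pi}\log n\big)+o(1)$ as $n\to\infty$.
\end{corollary}

Thus at the Nyquist rate a small rate loss $\delta=r/n$ keeps long transmissions below $\frac2\pi\log\log\frac1\delta+O(1)$, and no binary code does better.

The theorem also gives a bound common to all real admissible systems. Here $v(t)=\sum_k\phi_k(t)^2$ satisfies $v\leq1$ and $\int v\leq n$. For $\lambda^2\geq2$, Hoeffding's inequality gives
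\[
\P(|f_a(t)|>\lambda)\leq2e^{-\lambda^2/2v(t)}\leq2v(t)e^{-\lambda^2/2}.
\]
Hence $\A(\delta n)\leq\sqrt{2\log(2/\delta)}+o(1)$ as $\delta\to0$, uniformly in the system and in $n$.

We compare these statements with earlier work. The expected supremum was found up to constant factors in~\cite{BFLW} for the sinc kernel, and by Kashin and Tzafriri~\cite{KT} for uniformly bounded systems. The theorem of Bednorz and Lata\l a~\cite{BL} characterizes it for all Bernoulli processes, again up to a constant factor. Corollary~\ref{codes} has an additive error instead, which vanishes as the peak grows. For the typical peak of the trigonometric system, Hal\'asz~\cite{Hal} obtained a smaller error than ours.

For the Fourier system, codes of high rate and bounded peak were obtained by Spencer~\cite{Spe} and by Sharif and Hassibi~\cite{SH}. The survey~\cite{WFBLN} points to the trade-off between rate and peak as little explored. For general admissible systems, the recent small-ball inequality of Akbas and Sra~\cite{AS}, applied to the samples of $f_a$, gives $\P(\S\leq\lambda)\geq e^{-Cn/\lambda^2}$ for signs and $\lambda\geq C$. This yields $\A(\delta n)=O(\delta^{-1/2})$. Theorem~\ref{main} replaces $Cn/\lambda^2$ by $T(\lambda)$ and shows that the result is sharp for each system separately.

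Before the proof we indicate where the difficulty lies. For Gaussian coefficients, lower bounds of the type~\eqref{lower} come from \v Sid\'ak's inequality~\cite{Sid}. That inequality fails for signs, and~\cite{BFLW} shows that a comparison with Gaussian variables can give the wrong order. Furthermore, \eqref{lower} implies that every matrix of operator norm one has bounded discrepancy. This is a case of the Koml\'os conjecture, whose solution we use.

\section{Proof of Main Result}

Throughout, $\epsilon$ is a vector of independent symmetric signs, $\mu$ is the uniform probability on the cube under discussion, and $\Ent$ is Shannon entropy in nats. Besides the inequalities of Hoeffding and Bernstein, we use three known results.

\begin{itemize}
\item[(K)] If every column of a real matrix $M$ has Euclidean norm at most one, then $\|M\xi\|_\infty\leq8$ for some sign vector $\xi$. This was proved by Guo, Fang and Lu~\cite[Theorem 1.1]{GFL} with the constant $3\sqrt{2\pi}$. Any absolute constant would serve, and~\cite{KL} gives an elementary proof with $36$.
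\item[(T)] If $a$ has independent coordinates in $[-1,1]$ and $K\subset\R^n$ is closed and convex, then $\E\exp(\dist(a,K)^2/16)\leq1/\P(a\in K)$. This is Talagrand's inequality~\cite[Theorem 4.1.1]{Tal}, written for the Euclidean distance.
\item[(B)] If $(\epsilon_k,\epsilon_k')$ are independent pairs of symmetric signs with correlation $\rho\in[0,1]$, then $\P(\epsilon\in U,\epsilon'\in V)\leq(\mu(U)\mu(V))^{1/(1+\rho)}$. This is a form of Bonami's hypercontractive inequality; see~\cite[Section 10.1]{OD}.
\end{itemize}

We also use the pigeonhole principle in the form familiar from the partial coloring method of Beck~\cite{Beck} and Spencer~\cite{Spe}. If $N_i$ are functions on the cube with $\sum_i\Ent(N_i(\epsilon))\leq H$, then they are all constant on some set $U$ with $\mu(U)\geq e^{-H}$.

The plan is to find a large set $U$ on which the exceptional values of the signal are nearly constant. These values cancel at the midpoint of a point of $U$ and a point of $-U$. The zero coordinates of the midpoint must then be filled with signs in many ways. We isolate this step in a proposition. Its important feature is that the exponent contains only products from \emph{distinct} columns.

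\begin{proposition}\label{count}
Let $M=(c_{ik})$ be a real matrix with $n$ columns, each of Euclidean norm at most one. Then
\[
\P(\|M\epsilon\|_\infty\leq70)\geq\exp\Big(-\sum_i\sum_{k\neq l}c_{ik}^2c_{il}^2\Big).
\]
\end{proposition}

\begin{proof}
Put $\Delta_{kl}=\sum_ic_{ik}^2c_{il}^2$ for $k\neq l$, put $\Delta_{kk}=0$, and let $W(I)=\sum_{k,l\in I}\Delta_{kl}$. For disjoint sets of columns $I,R$ and $\sigma>0$, let $G(I,R,\sigma)$ be the set of $\xi\in\{\pm1\}^I$ that can be extended to signs on $I\cup R$ satisfying
\begin{equation}
\Big|\sum_{k\in I\cup R}c_{ik}\xi_k\Big|\leq8+4\sigma+\max_{k\in I}|c_{ik}|\qquad\text{for all }i.\label{good}
\end{equation}
An empty maximum is zero. Let $\Gamma(I,R,\sigma)=-\log\mu(G(I,R,\sigma))$.

By (K) the set $G(I,R,\sigma)$ is nonempty, so $\Gamma\leq n$. Applying (K) to $R$ alone shows that $\Gamma=0$ if $\sigma\geq n$. The same is true if $W(I)=0$, since each row then has at most one nonzero entry in $I$. Hence there is a least finite $\Phi\geq0$, depending for now on $M$, such that
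\begin{equation}
\Gamma(I,R,\sigma)\leq\Phi\,W(I)\,\sigma^{-4}\qquad\text{for all }I,R,\sigma.\label{Phi}
\end{equation}
We bound $\Phi$ in terms of itself.

Fix $I,R,\sigma$, and set $\theta=\sigma^4/20000$. Let
\[
I'=\Big\{k\in I:\sum_{l\in I}\Delta_{kl}\leq\theta\Big\},\qquad R'=R\cup(I\setminus I').
\]
Then $|I\setminus I'|\leq W(I)/\theta$. Every element of $G(I',R',\sigma)$ extends to an element of $G(I,R,\sigma)$, so
\begin{equation}
\Gamma(I,R,\sigma)\leq W(I)/\theta+\Gamma(I',R',\sigma).\label{remove}
\end{equation}
The last term vanishes if $I'$ is empty, so assume it is not.

For each row $i$ choose $k_i\in I'$ maximizing $|c_{ik}|$. Every other $k\in I'$ satisfies $c_{ik}^4\leq c_{ik}^2c_{ik_i}^2\leq\theta$, and in particular $|c_{ik}|\leq\sigma$. Set
\[
Y_i(x)=\sum_{k\in I'\setminus\{k_i\}}c_{ik}x_k,\qquad v_i=\sum_{k\in I'\setminus\{k_i\}}c_{ik}^2.
\]
Expanding $v_i^2$ and using $c_{ik}^4\leq c_{ik}^2c_{ik_i}^2$ gives $\sum_iv_i^2\leq W(I)$.

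Let $N_i$ be the integer nearest to $Y_i/2\sigma$, and let $p_j=\P(N_i(\epsilon)=j)$. For $j\neq0$, Hoeffding's inequality gives
\[
\sqrt{p_j}\leq e^{-j^2\sigma^2/4v_i}\leq16v_i^2j^{-4}\sigma^{-4}.
\]
Since $-p\log p\leq\min\{\sqrt p,1-p\}$, we have
\[
\Ent(N_i(\epsilon))\leq2\sum_{j\neq0}\sqrt{p_j}\leq70v_i^2\sigma^{-4}.
\]
Thus all $N_i$ are constant on a set $U\subset\{\pm1\}^{I'}$ with $\mu(U)\geq e^{-H}$, where $H=70W(I)\sigma^{-4}$.

We apply Lemma~\ref{coupling}, stated below, to $U$. It provides a random point $z\in\frac12(U-U)$ with zero set $D\subset I'$. By the choice of $U$, $|Y_i(z)|\leq\sigma$ for all $i$. If $\xi\in G(D,R',\sigma/2)$, then $z+\xi\in G(I',R',\sigma)$. Indeed, with the same signs on $R'$, the $i$th row sum has modulus at most
\[
\sigma+|c_{ik_i}|\one_{k_i\notin D}+8+2\sigma+\max_{k\in D}|c_{ik}|\leq8+4\sigma+|c_{ik_i}|.
\]
Part (i) of the lemma gives $\E W(D)\leq\sum_{k,l\in I'}\Delta_{kl}(h_k+h_l)\leq8\theta H$. Part (ii) and~\eqref{Phi} then give
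\[
\Gamma(I',R',\sigma)\leq3H+16\Phi\sigma^{-4}\cdot8\theta H\leq\big(210+\tfrac12\Phi\big)W(I)\sigma^{-4}.
\]
By~\eqref{remove} and the minimality of $\Phi$, we obtain $\Phi\leq20210+\Phi/2$, so $\Phi<15^4$. To finish, take $I=\{1,\dots,n\}$, $R=\emptyset$ and $\sigma=15$ in~\eqref{good} and~\eqref{Phi}.
\end{proof}

The next lemma uses the coordinate-by-coordinate coupling of Marton~\cite{Mar}, and its part (i) rests on her second moment estimate. Part (ii) is a variant of the entropy inequalities for random midpoints in~\cite{OV,GRST}. A vector in $\{\pm1\}^D$ is extended by zero outside $D$.

\begin{lemma}\label{coupling}
Let $U\subset\{\pm1\}^n$ with $\mu(U)\geq e^{-H}$. There is a random point $z\in\frac12(U-U)$, with zero set $D=\{k:z_k=0\}$, that has the following properties.
\begin{itemize}
\item[(i)] There are numbers $h_k\geq0$ with $\sum_kh_k\leq4H$ and $\P(k,l\in D)\leq h_k+h_l$ for all $k\neq l$.
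\item[(ii)] For every $G\subset\{\pm1\}^n$, with $G_z=\{\xi\in\{\pm1\}^D:z+\xi\in G\}$,
\[
\log\mu(G)\geq-3H+\E\log\mu(G_z).
\]
\end{itemize}
\end{lemma}

\begin{proof}
For $x$ uniform on $U$ and $y$ uniform on $-U$, let $\alpha_k=\E(x_k|x_{<k})$ and $\beta_k=\E(y_k|y_{<k})$. The chain rule for entropy and Pinsker's inequality give $\sum_k\E\alpha_k^2\leq2H$, and likewise for $\beta$. So the numbers $h_k=\E(\alpha_k^2+\beta_k^2)$ have sum at most $4H$.

We generate $x$ and $y$ together from independent variables $V_k$ uniform on $[-1,1]$. Set $x_k=1$ exactly when $V_k\leq\alpha_k$, and $y_k=1$ exactly when $V_k\leq\beta_k$. Let $z=(x+y)/2$. Given $x_{<k}$ and $y_{<k}$, the event $k\in D$ has probability $|\alpha_k-\beta_k|/2$.

Let $\pi_k=\P(k\in D\,|\,x,y_{<k})$. Since $x_{>k}$ is a function of $x_{\leq k}$ and $V_{>k}$, we also have $\pi_k=\P(k\in D\,|\,x_{\leq k},y_{<k})$. If $\alpha_k>\beta_k$, then $\pi_k=\one_{x_k=1}(\alpha_k-\beta_k)/(1+\alpha_k)$, and
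\[
\E(\pi_k^2\,|\,x_{<k},y_{<k})=\frac{(\alpha_k-\beta_k)^2}{2(1+\alpha_k)}\leq2(\alpha_k^2+\beta_k^2).
\]
The inequality is clear for $\alpha_k\geq-\frac12$. Otherwise its right side exceeds one, while $\pi_k\leq1$. The case $\alpha_k<\beta_k$ is symmetric, so $\E\pi_k^2\leq2h_k$. The same bound holds for $\pi_k'=\P(k\in D\,|\,y,x_{<k})$. As $\alpha_l$ depends only on $x$ and $\beta_l$ only on $y$, for $k<l$ we get
\[
\P(k,l\in D)\leq\tfrac12\E\,\one_{k\in D}(|\alpha_l|+|\beta_l|)
=\tfrac12\E\,\pi_k|\alpha_l|+\tfrac12\E\,\pi_k'|\beta_l|\leq h_k+\tfrac14h_l.
\]
This proves (i).

For (ii), let $m_k=z_k+\epsilon_k\one_{k\in D}$ with $\epsilon$ independent of $V$. Given $V_{<k}$ and $\epsilon_{<k}$, the sign $m_k$ has mean $\nu_k=(\alpha_k+\beta_k)/2$. Conditioning successively from $k=n$ down to $k=1$ shows that $\E\big[\one_{m=v}\prod_k(1+\nu_km_k)^{-1}\big]\leq2^{-n}$ for each vertex $v$. We sum over $v\in G$ and use $1+u\leq e^u$ to obtain
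\[
\mu(G)\geq\E\Big[\one_{m\in G}\,e^{-\sum_k\nu_km_k}\Big]
\geq\E\Big[\mu(G_z)\,e^{-\sum_k(\nu_kz_k+|\nu_k|\one_{k\in D})}\Big].
\]
Finally, $\E(\nu_kz_k+|\nu_k|\one_{k\in D})=\E(\nu_k^2+\frac14|\alpha_k^2-\beta_k^2|)\leq\frac34h_k$, and Jensen's inequality gives (ii).
\end{proof}

From now on $\lambda_0$ is a sufficiently large absolute constant. For $\lambda\geq\lambda_0$ we put
\begin{equation}
s=\lambda^{-1/8},\qquad\eta=\frac{s}{4\lambda},\qquad q=\lceil\lambda^{4/7}\rceil.\label{param}
\end{equation}
These choices ensure that, as $\lambda\to\infty$,
\begin{equation}
q^2\eta\to\infty,\qquad\frac{q^3}{s^2\lambda^2}\to0,\qquad\frac{\lambda}{q^2s}\to0.\label{limits}
\end{equation}
The second lemma shows that raising the level by $s$ lowers a tail probability by a large factor. This factor will absorb all our losses.

\begin{lemma}\label{tail}
Let $X=\sum_k\epsilon_kc_k$, where $c\in\mathbb C^n$ satisfies $\|\Re c\|_2\leq1$ and $\|\Im c\|_2\leq1$. If $\lambda\geq\lambda_0$ and $\P(|X|>\lambda+s)=e^{-L}>0$, then
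\[
L\geq\lambda^2/5\qquad\text{and}\qquad e^{-L}\leq4e^{-\eta L}\,\P(|X|>\lambda).
\]
\end{lemma}

\begin{proof}
Hoeffding's inequality gives $\P(|X|>\lambda)\leq4e^{-\lambda^2/4}$, which implies the first claim. Let $\epsilon'$ be as in (B) with $\rho=1-\eta$, and let $X'=\sum_k\epsilon_k'c_k$. Given $\epsilon$, the variable $X'$ has mean $\rho X$ and variance at most $2(1-\rho^2)\leq s/\lambda$. If $|X|>\lambda+s$, then $|\rho X|>\lambda+s/2$. By Chebyshev's inequality, $|X'|>\lambda$ then has conditional probability at least $1-4/(s\lambda)\geq\frac12$. Hence (B) gives
\[
\tfrac12e^{-L}\leq\big(e^{-L}\,\P(|X|>\lambda)\big)^{1/(1+\rho)},
\]
and so $e^{-\rho L}\leq4\,\P(|X|>\lambda)$.
\end{proof}

We now combine the proposition with the two lemmas.

\begin{proof}[Proof of Theorem~\ref{main}]
In continuous time, Parseval's identity gives, for every $\tau$ and every integer $q\geq1$,
\begin{equation}
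\sum_{t\in\tau+q^{-1}\Z}|f_x(t)|^2=q\|f_x\|_2^2\leq q\|x\|_2^2.\label{sampling}
\end{equation}
In particular $|f_x(t)|\leq\|x\|_2$, which is also clear in discrete time. Thus Lemma~\ref{tail} applies to $f_a(t)$ conditionally on $|a_1|,\dots,|a_n|$. There $4e^{-\eta L}\leq4\exp(-\lambda^{7/8}/20)\leq1/\lambda$, and integration gives
\begin{equation}
T(\lambda+\lambda^{-1/8})\leq T(\lambda)/\lambda\qquad\text{for }\lambda\geq\lambda_0.\label{decay}
\end{equation}

We begin with the upper bound. Let $K=\{x\in\R^n:\|f_x\|_\infty\leq\lambda\}$ and $\P(a\in K)=e^{-r}$, where we may assume $r<\infty$. By~\eqref{bessel}, (T) and Jensen's inequality, for every $u>0$,
\begin{equation}
u^2T(\lambda+u)\leq\E\int(|f_a(t)|-\lambda)_+^2\,dt\leq\E\dist(a,K)^2\leq16r.\label{clip}
\end{equation}
For $\lambda\geq\lambda_0$, we take $u=s$ and use~\eqref{decay} to get $T(\lambda+2s)\leq16r/(s^2\lambda)\leq r$. That is,
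\begin{equation}
\P(\S\leq\lambda)\leq e^{-T(\lambda+2s)}.\label{upper2}
\end{equation}
For $\lambda<\lambda_0$ we take $u=4$ in~\eqref{clip}. This proves~\eqref{upper} when $C$ is large enough.

For the lower bound we show that
\begin{equation}
\P(\S\leq\lambda+3s)\geq e^{-T(\lambda)}\qquad\text{for }\lambda\geq\lambda_0.\label{lower2}
\end{equation}
Since $T$ is nonincreasing, the case $\lambda=\lambda_0$ also gives~\eqref{lower} for $\lambda<\lambda_0$, after enlarging $C$. It suffices to treat $a=\epsilon$. In the general case we condition on the $|a_k|$, apply the result to the admissible system $|a_k|\phi_k$, and use Jensen's inequality.

\medskip
\noindent\emph{Reduction to finitely many times.}
Let $q$ be as in~\eqref{param}. By averaging over $\tau$, we can choose a grid $\{t_i\}=\tau+q^{-1}\Z$ such that the numbers $p_i=\P(|f_\epsilon(t_i)|>\lambda)$ satisfy $\sum_ip_i\leq qT(\lambda)$. In discrete time we take all points. Write $X_i(x)=f_x(t_i)$ and $\phi_{ik}=\phi_k(t_i)$. In both cases
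\begin{equation}
\sum_i|X_i(x)|^2\leq q\|x\|_2^2,\qquad\sum_i|\phi_{ik}|^2\leq q,\qquad\sum_k|\phi_{ik}|^2\leq2.\label{norms}
\end{equation}
Let $G$ be the set of sign vectors $x$ with $|X_i(x)|\leq\lambda+2s$ for all $i$. In continuous time, a Taylor expansion at a maximum point of $|f_x|$, together with Bernstein's inequality $\|f_x''\|_\infty\leq\pi^2\|f_x\|_\infty$, gives
\[
\sup_i|X_i(x)|\geq\Big(1-\frac{\pi^2}{8q^2}\Big)\|f_x\|_\infty.
\]
By~\eqref{limits}, $\|f_x\|_\infty\leq\lambda+3s$ on $G$. It remains to show $\mu(G)\geq e^{-T(\lambda)}$.

Define $L_i$ by $\P(|X_i(\epsilon)|>\lambda+s)=e^{-L_i}$. Indices with $L_i=\infty$ impose no condition on $G$, and we discard them. By~\eqref{norms}, finitely many remain.

\medskip
\noindent\emph{Exceptional indices.}
As in~\cite{MS,BFLW}, we treat the large coefficients of each sum separately. Let
\[
B_i=\{k:|\phi_{ik}|^2>4/(\eta L_i)\},\qquad Y_i(x)=\sum_{k\notin B_i}\phi_{ik}x_k,\qquad w_{ik}=|\phi_{ik}|^2\one_{k\notin B_i},
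\]
and
\[
F_i(x)=\max_{\xi\in\{\pm1\}^{B_i}}\Big|\sum_{k\in B_i}\phi_{ik}\xi_k+Y_i(x)\Big|.
\]
The function $F_i$ is convex and even, and $|X_i|\leq F_i$ on sign vectors. Since $|B_i|\leq\eta L_i/2$,
\begin{equation}
\P(F_i(\epsilon)>\lambda+s)\leq2^{|B_i|}e^{-L_i}\leq e^{-L_i+\eta L_i/2}.\label{high}
\end{equation}

We must also prevent too many large samples from depending on the same coefficient. For $w_{ik}>0$ define the seminorm
\[
Z_{ik}(x)=\Big(\sum_{j:\ w_{jk}\leq w_{ik}}w_{jk}|X_j(x)|^2\Big)^{1/2}.
\]
By~\eqref{norms}, its Lipschitz constant is at most $\sqrt{qw_{ik}}$ and $\E Z_{ik}(\epsilon)^2\leq2q$. The convex set $\{Z_{ik}\leq2\sqrt q\}$ thus has probability at least $\frac12$, and (T) gives
\[
\P(Z_{ik}(\epsilon)^2>q^3)\leq2e^{-q^2/(64w_{ik})}\leq\frac{256w_{ik}}{q^2}\,e^{-q^2\eta L_i/512}.
\]
In the last step we split the exponential into two equal factors, and used $e^{-u}\leq1/u$ for one and $w_{ik}\leq4/(\eta L_i)$ for the other. By~\eqref{limits} and~\eqref{norms}, the sum of these probabilities over $k$ is at most $e^{-L_i}$.

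Call $i$ \emph{exceptional} for $x$ if $F_i(x)>\lambda+s$, or if $Z_{ik}(x)^2>q^3$ for some $k$ with $w_{ik}>0$. Let $\mathcal E_i$ be the event that $i$ is exceptional for $\epsilon$. By~\eqref{high} and the last estimate,
\begin{equation}
P_i:=\P(\mathcal E_i)\leq2e^{-L_i+\eta L_i/2}.\label{exc}
\end{equation}

\medskip
\noindent\emph{The set $U$.}
If $i$ is exceptional for $x$, let $N_i(x)\in\Z^2$ be the lattice point nearest to $X_i(x)\in\mathbb C=\R^2$. Otherwise let $N_i(x)=*$. Jensen's inequality and the bound $\E\exp(|\Re X_i|+|\Im X_i|)\leq4e^2$ give
\[
\E(\|N_i\|_1\,|\,\mathcal E_i)\leq1+\log(4e^2/P_i).
\]
Comparison with the law proportional to $e^{-\|v\|_1}$ shows that any $\Z^2$-valued variable $N$ has $\Ent(N)\leq\E\|N\|_1+2$. Adding the entropy of $\one_{\mathcal E_i}$, and then using~\eqref{exc} and Lemma~\ref{tail}, we find
\[
\Ent(N_i(\epsilon))\leq P_i\Big(2\log\frac1{P_i}+8\Big)\leq8(2L_i+8)e^{-\eta L_i/2}p_i\leq\lambda^{-3}p_i.
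\]
The last inequality holds uniformly for $L_i\geq\lambda^2/5$. Hence all $N_i$ are constant on a set $U$ with
\[
\mu(U)\geq e^{-H},\qquad H=q\lambda^{-3}T(\lambda).
\]

Let $I$ be the set of indices that are not exceptional on $U$. For $x\in U$ and every $k$,
\begin{equation}
F_i(x)\leq\lambda+s\quad(i\in I),\qquad\sum_{j\in I}w_{jk}|X_j(x)|^2\leq q^3.\label{convex}
\end{equation}
The second inequality follows from $Z_{ik}(x)^2\leq q^3$ for an index $i\in I$ maximizing $w_{ik}$; it is trivial if all these weights vanish. The conditions~\eqref{convex} define a symmetric convex set, so they also hold at the random point $z\in\frac12(U-U)$ of Lemma~\ref{coupling}. For $i\notin I$ we have $|X_i(z)|\leq1$, because $N_i$ is constant on $U$. Therefore the set $J=\{i:|X_i(z)|>\lambda/2\}$ lies in $I$, and
\begin{equation}
\sum_{i\in J}w_{ik}\leq4q^3/\lambda^2\qquad\text{for all }k.\label{thin}
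\end{equation}

\medskip
\noindent\emph{Filling the zero coordinates.}
Fix $z$. Let $M_z$ be the matrix, with columns indexed by $D$, whose rows are the real and imaginary parts of the linear forms
\[
\frac{200}{\lambda}X_i\quad(\text{all }i)\qquad\text{and}\qquad\frac{100}{s}Y_i\quad(i\in J).
\]
By~\eqref{norms}, \eqref{thin} and~\eqref{limits}, each column has squared norm at most
\[
4\cdot10^4\Big(\frac q{\lambda^2}+\frac{q^3}{s^2\lambda^2}\Big)\leq1.
\]
Suppose $\xi\in\{\pm1\}^D$ and $\|M_z\xi\|_\infty\leq70$. Since $70\sqrt2<100$, we have $|X_i(\xi)|\leq\lambda/2$ for all $i$ and $|Y_i(\xi)|\leq s$ for $i\in J$. For $i\notin J$ this gives $|X_i(z+\xi)|\leq\lambda$. For $i\in J$ it gives
\[
|X_i(z+\xi)|\leq F_i(z+\xi)\leq F_i(z)+|Y_i(\xi)|\leq\lambda+2s.
\]
Thus $\xi\in G_z$. As $(200/\lambda)^4+(100/s)^4\leq\lambda$, Proposition~\ref{count} yields
\[
-\log\mu(G_z)\leq\lambda\sum_i\sum_{k\neq l}|\phi_{ik}|^2|\phi_{il}|^2\one_{k,l\in D}.
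\]
By Lemma~\ref{coupling}(i) and~\eqref{norms}, the right side has expectation at most $4\lambda q\sum_kh_k\leq16\lambda qH$. Lemma~\ref{coupling}(ii) now gives
\[
-\log\mu(G)\leq(3+16\lambda q)\,q\lambda^{-3}\,T(\lambda)\leq T(\lambda).
\]
This proves~\eqref{lower2}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{codes}]
The function $T$ is right continuous and $T(\lambda)\leq n/\lambda^2$. Hence $Q(r)$ is finite and $T(Q(r))\leq r$. For signs, $\A(r)$ is the least $\lambda$ with $\P(\S\leq\lambda)\geq e^{-r}$. The theorem gives
\[
\A(r)\leq Q(r)+\omega(Q(r)),\qquad Q(r)\leq\A(r)+\omega(\A(r)).
\]
The second inequality implies $1+Q(r)\leq(1+C)(1+\A(r))$, and the estimate for $\A(r)$ follows.

For the other estimate, suppose first that $Q=Q(1)\geq2\lambda_0$, and let $u=(Q/2)^{-1/8}$. For $\lambda\geq Q/2$, the bounds~\eqref{decay}, \eqref{lower2} and~\eqref{upper2} give
\[
T(\lambda+u)\leq\tfrac12T(\lambda),\qquad\P(\S>\lambda+3u)\leq T(\lambda),\qquad\P(\S\leq\lambda)\leq\frac1{T(\lambda+2u)}.
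\]
Since $T(Q)\leq1<T(Q-u)$, for integers $j\geq0$ we obtain
\[
\P(\S>Q+(j+3)u)\leq2^{-j},\qquad\P(\S\leq Q-(j+3)u)\leq2^{-j},
\]
the latter as long as $(j+3)u\leq Q/2$. Summing gives $\E|\S-Q|=O(u+Q2^{-Q/2u})=O(u)$. If $Q<2\lambda_0$, the first tail bound holds with $2\lambda_0$ in place of $Q$ and gives $\E\,\S=O(1)$.
\end{proof}

The last proof is a saddle point computation of the kind used by Granville and Soundararajan~\cite{GS} for values of $L$-functions. The leading constant $2/\pi$ also appears in Montgomery's lower bound for Fekete polynomials~\cite{Mon}.

\begin{proof}[Proof of Corollary~\ref{sinc}]
Put $L=\log(n/r)$, $b=2\gamma+\log\frac{16}\pi-1$ and
\[
\lambda_*=\frac2\pi\Big(\log\frac L2+b+1\Big)=\frac2\pi\log\Big(\frac{8e^{2\gamma}}\pi L\Big).
\]
By Corollary~\ref{codes}, it suffices to prove $Q(r)=\lambda_*+o(1)$. Let $\ell(u)=\log\cosh u$, and set
\[
\Psi_t(\theta)=\log\E e^{\theta f_\epsilon(t)}=\sum_{k=1}^n\ell(\theta\phi_k(t)),\qquad
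\Lambda(\theta)=2\sum_{k\geq1}\ell\Big(\frac{\theta}{\pi(k-\frac12)}\Big).
\]
The function $g(x)=\ell(1/x)-x^{-1}\one_{x\leq1}$ is bounded, piecewise continuous and $O(x^{-2})$ at infinity. Substituting $u=1/x$ and integrating by parts twice reduces its integral to a classical one:
\[
\int_0^\infty g(x)\,dx=-1-\int_0^\infty\frac{\log u}{\cosh^2u}\,du=\gamma+\log\frac4\pi-1.
\]
We take Riemann sums of $g$ with mesh $\pi/\theta$ and use $\sum_{1\leq k\leq y}(k-\frac12)^{-1}=\log(4y)+\gamma+o(1)$. This gives
\begin{equation}
\Lambda(\theta)=\frac{2\theta}\pi\Big(\log\frac\theta\pi+b+o(1)\Big)\qquad(\theta\to\infty).\label{Lambda}
\end{equation}

Next we claim that, uniformly in $t$ and $n$,
\begin{equation}
\Psi_t(\theta)\leq\Lambda(\theta)+o(\theta).\label{unif}
\end{equation}
Fix $0<\delta<\frac14$. If $t$ is within $\delta$ of a point $t_0\in\frac12+\Z$, then $|\phi_k(t)|\leq|\phi_k(t_0)|+O(\delta|t_0-k|^{-2})$. Since $\ell$ is $1$-Lipschitz, $\Psi_t(\theta)\leq\Lambda(\theta)+O(\delta\theta)$. For all other $t$ we have $|\sin\pi t|\leq\cos\pi\delta$. Separating the two nearest terms and using the convexity of $\Lambda$ gives $\Psi_t(\theta)\leq2\theta+\Lambda(\theta)\cos\pi\delta$, which is at most $\Lambda(\theta)$ for large $\theta$. This proves~\eqref{unif}.

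Outside $[-n,2n+1]$ we have $|f_\epsilon|\leq1$. Markov's inequality with $\theta=\pi L/2$ therefore gives, for fixed $\delta>0$ and large $L$,
\[
T(\lambda_*+\delta)\leq8n\,e^{\Lambda(\theta)-\theta(\lambda_*+\delta)+o(L)}=8n\,e^{-L-\pi\delta L/2+o(L)}\leq r.
\]

For the opposite bound, let $\Theta$ be the set of $t\in[n/4,3n/4]$ within $1/L$ of $\frac12+\Z$. Its measure is at least $n/2L$ for large $n$. Take $\theta=cL$ with $c>0$ fixed. For $t\in\Theta$ and the nearest $t_0\in\frac12+\Z$, we have $|\phi_k(t)|\geq(1-O(1/L))|\phi_k(t_0)|$ for all $k\in\Z$. The indices $k\notin\{1,\dots,n\}$ would contribute only $O(L^2/n)=o(L)$ to $\Psi_t(\theta)$. With~\eqref{Lambda} and~\eqref{unif}, this shows that uniformly on $\Theta$,
\[
\frac{\Psi_t(cL)}L-\frac{2c}\pi\log L\longrightarrow\frac{2c}\pi\Big(\log\frac c\pi+b\Big).
\]
The left side is convex in $c$, so the derivatives converge as well. Thus
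\[
m:=\Psi_t'(cL)=\lambda_*+\frac2\pi\log\frac{2c}\pi+o(1).
\]
Under the probability with density $e^{\theta f_\epsilon(t)-\Psi_t(\theta)}$, the variable $f_\epsilon(t)$ has mean $m$ and variance at most $\sum_k\min\{\phi_k(t)^2,\theta^{-2}\}=O(1/\theta)$. Chebyshev's inequality gives
\[
\P(|f_\epsilon(t)-m|\leq\theta^{-1/4})\geq\tfrac12e^{\Psi_t(\theta)-\theta m-\theta^{3/4}}=e^{-2cL/\pi+o(L)}.
\]
If $c<\pi/2$, the integral of this over $\Theta$ eventually exceeds $ne^{-L}=r$. Hence $Q(r)\geq\lambda_*+\frac2\pi\log\frac{2c}\pi-o(1)$, and we let $c$ increase to $\pi/2$.
\end{proof}

\vspace{1cm}

Two questions remain. We have not optimized the exponent $1/8$, and the constant $C$ given by the proof is very large. Can $\omega(\lambda)$ be replaced by $O(\lambda^{-1}\log\lambda)$ for large $\lambda$? This would extend the precision of Hal\'asz's theorem to all admissible systems. Also, our codes are obtained by counting. It would be useful to have an encoder that runs in polynomial time and attains the peak in Corollary~\ref{codes}.

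\end{document}
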